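# Removing the Bias of Truncated Policy Gradients by Replication: A Phase Transition in the Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated policy gradient (TPG) estimator of Johari, Peng and Xing estimates the global average treatment effect (GATE) from one Bernoulli-randomized trajectory of a nonstationary Markov system. For a fixed truncation size its variance is $O(1/T)$, but its bias need not vanish. We ask when any estimator attains worst-case mean squared error $O(1/T)$, given observed states and $n$ repetitions of the unknown kernel sequence, such as parallel markets or seasonal cycles.

For every positive bound on the kernel deviation, however small, there is a phase transition where the mixing rate $\gamma$ equals the treatment probability $\theta\le1/2$. Fix $\theta$ and allow $S$ states.

- If $\gamma<\theta$, an explicit unbiased estimator succeeds with $n$ of order $S/(\theta-\gamma)$. This order is necessary when $S\ge1/(\theta-\gamma)$.
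- If $\gamma=\theta$ and $S\ge6$, no fixed $n$ suffices, but $\log^2T$ repetitions do.
- If $\gamma>\theta$, then $n$ must grow at least polynomially in $T$, even with two states.

## 1 Introduction

In an A/B test on a marketplace or service system, each assignment changes the state that later users encounter, and the dynamics vary through the day and the week. Johari, Peng and Xing (2025), hereafter JPX, model this with arbitrary time-varying control and treatment kernels that contract at rate $\gamma$ and differ by at most $\delta$. Under balanced Bernoulli randomization, their TPG estimator with a fixed truncation size $k$ has variance $O(1/T)$ and bias

$$O\left(\frac{\delta^2}{(1-\gamma)^2}+\frac{\gamma^k\delta}{1-\gamma}\right).$$

The first term, the *Taylor error*, decreases with neither $T$ nor $k$. Can the bias be removed without giving up the variance?

JPX point out that off-policy methods typically need either stationarity with observed states or several independent trajectories. We grant the experimenter observed states and $n$ trajectories that share the same unknown kernels. This also covers one trajectory spanning $n$ identical seasonal cycles, an idealization of the four-week queueing study in JPX. With $n$ fixed, each kernel is sampled only $n$ times and is never learned.

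Let $\theta\le1/2$ be the treatment probability and $S$ the number of states. There are three regimes.

- **Fast mixing ($\gamma<\theta$).** A number of trajectories that does not depend on $T$ gives zero bias and variance $O(1/T)$. No state needs to be visited often. For fixed $\theta$ and $S\ge1/(\theta-\gamma)$, the number required is of order $S/(\theta-\gamma)$.
- **Critical mixing ($\gamma=\theta$).** With $S\ge6$ and any fixed $n$, every estimator with worst-case variance $O(1/T)$ has worst-case bias bounded away from zero.
- **Slow mixing ($\gamma>\theta$).** The same holds with two states, and mean squared error $O(1/T)$ requires polynomially many trajectories.

The boundary does not depend on $\delta$. Restricting attention to weak interventions shrinks the TPG bias, but does not change the regime in which replication can eliminate it.

### 1.1 Related Literature

**Markovian interference.** Farias et al. (2022) introduce the difference-in-Q's estimator and give a Cramér–Rao bound for unbiased estimators in stationary systems. The augmented TPG estimator (arXiv:2612.32477) reduces variance through control variates, which leave the bias unchanged. Hu and Wager (2022) handle nonstationarity through switchback designs. Like JPX, we take the Bernoulli design as given.

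**Limits of stationary off-policy evaluation.** Hu and Wager (2023) obtain slower-than-parametric minimax rates with hidden states. They and Mehrabi and Wager (2024) also obtain such rates for observed but unbounded state spaces, where density ratios fail to be square integrable. The comparison of mixing with policy overlap, and the exponent in our Proposition 1, come from that work. Theorem 1(c) has a different cause. Its hard instances have two states and density ratios with second moment at most 3.

**Episodic off-policy evaluation.** The closest upper bounds are those of Xie, Ma and Wang (2019) and Yin and Wang (2020) for marginalized importance sampling with time-varying kernels. The latter's main guarantee requires $n$ to grow linearly with the horizon and inversely with the smallest visitation probability. Our estimator is the recursion of Xie et al. with a leave-one-out correction, related to the baselines of Kool, van Hoof and Welling (2019). The correction conserves total weight, a property whose role in long-run stability is known from Aristoff (2022).

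**Techniques.** Lemma 1 is a sampled version of the fact that total variation contraction bounds $\chi^2$ contraction (Cohen, Kemperman and Zbăganu, 1998). The lower bounds draw on moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999) and information inequalities for bias–variance trade-offs (Derumigny and Schmidt-Hieber, 2023).

### 1.2 Organization

Section 2 gives the model and Section 3 the main results. Section 4 constructs the estimator, and Section 5 develops the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $\circ$ for the entrywise product. The *contraction coefficient* of a stochastic matrix is the largest total variation distance between two of its rows.

### 2.2 A dynamic model of treatment

An *environment* consists of a finite state space, an initial law $\rho$, kernels $P_z^t$ for $z\in\{0,1\}$, and a reward law on $[-1,1]$ for each state–action pair. Given the state $X_t$ and assignment $Z_t$, the reward $Y_t$ and next state $X_{t+1}\sim P^t_{Z_t}(X_t,\cdot)$ are drawn independently of each other and of the past.

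**Assumption 1 (Mixing and kernel deviation).** Every $P^t_z$ has contraction coefficient at most $\gamma$, and $\|P_1^t(x,\cdot)-P_0^t(x,\cdot)\|_{\rm TV}\le\delta$ for all $t$ and $x$.

We call such kernel pairs *admissible*. Throughout, $S\ge2$, $\gamma\in(0,1)$ and $\delta\in(0,1]$. Let $\mathcal M$ be the class of environments with at most $S$ states that satisfy Assumption 1. This is the JPX model with rewards normalized.

### 2.3 Estimand and experimental design

The GATE is $\tau=J(1)-J(0)$, where $J(z)$ is the expected average reward over $T$ periods when $z$ is always assigned.

We observe $n$ independent trajectories $(X^i_t,Z^i_t,Y^i_t)_{t\le T}$ of one environment, with i.i.d. Bernoulli($\theta$) assignments. By symmetry between the arms, we take $0<\theta\le1/2$. Define

$$R_{n,T}=\inf_{\hat\tau}\sup_{\mathcal M}\mathbb E(\hat\tau-\tau)^2,\qquad n^*=\inf\Big\{n:\sup_T\,TR_{n,T}<\infty\Big\}.$$

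**Definition 1.** There is a *bias floor at scale $\lambda$* if the following holds for some constants $c,q,T_0>0$. For all $T\ge T_0$, all $V\in[1,T]$ and every estimator,

$$\sup_{\mathcal M}\operatorname{Var}(\hat\tau)\le\frac{\lambda^2V}{T}\quad\Longrightarrow\quad\sup_{\mathcal M}|\mathbb E\hat\tau-\tau|\ge c\lambda V^{-q}.$$

Taking $V=T^\eta$ with $\eta=1/(2q+1)$, a bias floor gives

$$R_{n,T}\ge\min\{1,c^2\}\,\lambda^2\,T^{-1+\eta}.\tag{1}$$

Trajectories can be ignored, so a floor for $n$ also holds for every smaller number.

## 3 Estimation under replicated nonstationarity

**Theorem 1 (Phase transition).** The following hold for every $\delta\in(0,1]$.

(a) Let $\gamma<\theta$. For a universal constant $c_0>0$,

$$\max\left\{2,\ c_0S\min\Big\{S,\frac1{\theta-\gamma}\Big\}\right\}\le n^*\le\frac{4S}{\theta(\theta-\gamma)}+1.$$

An unbiased estimator attains the upper bound. Every $n$ below the lower bound has a bias floor at scale 1.

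(b) Let $\gamma=\theta$ and $S\ge6$. Every fixed $n$ has a bias floor at scale 1, so $n^*=\infty$. However, $R_{n,T}=O(1/T)$ for $n\ge\log^2T$.

(c) Let $\gamma>\theta$. Every $n$ has a bias floor at scale $1/(An)$, where $A$ and the constants of the floor depend only on $(\gamma,\theta,\delta)$. Hence, for constants $c,\eta,T_0>0$ with the same dependence,

$$R_{n,T}\ge c\,n^{-2}\,T^{-1+\eta}\qquad\text{for all }n\ge1,\ T\ge T_0.$$

When the kernel deviation may be large, we can identify the rate in the slow regime.

**Proposition 1.** Let $\theta<\gamma\le\delta$. If $T\to\infty$ and $n\to\infty$ with $\log n=O(\log T)$, then

$$R_{n,T}=(nT)^{-\alpha+o(1)},\qquad\alpha=\frac{2\log(1/\gamma)}{\log(1/(\theta\gamma))}<1.$$

Theorem 1 also applies within the single-trajectory setting of JPX. Let $R^{\rm seas}_{n,T}$ be the minimax risk for the GATE over $nT$ periods, given one trajectory whose admissible kernels satisfy $P_z^{t+T}=P_z^t$.

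**Proposition 2 (Seasonal cycles).** We have $R^{\rm seas}_{n,T}\ge R_{n,T}$, and every bias floor carries over to the seasonal model. If $d=\lceil\log(nT^2)/\log(1/\gamma)\rceil$ satisfies $1\le d<T$, then

$$R^{\rm seas}_{n,T}\le2R_{n,T-d}+O(d^2/T^2),$$

with an implied constant depending only on $\gamma$.

## 4 Estimation via pooled weights

Fix an arm $z$ with assignment probability $\theta_z\ge\theta$, and put $\sigma_u^i=1\{Z_u^i=z\}/\theta_z-1$. For $n\ge2$, we apply two operations to a weight vector $w\in\mathbb R^n$.

**Reweighting.** Each trajectory receives its importance weight, and the change is charged equally to the others:

$$(G_uw)_i=(1+\sigma_u^i)w_i-\frac1{n-1}\sum_{j\ne i}\sigma_u^jw_j.$$

**Pooling.** The orthogonal projection $\Pi_u$ averages the weights of trajectories that occupy the same state at time $u$.

Both operations preserve the total weight. For $0\le k\le T$ and $a_t=\max\{1,t-k\}$, define

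$$w_{a_t,t}=\frac{\mathbf 1}{n},\qquad w_{u+1,t}=\Pi_{u+1}G_uw_{u,t},\qquad\hat J_k(z)=\frac1T\sum_{t=1}^T\sum_{i=1}^n(G_tw_{t,t})_iY_t^i.$$

The *pooled estimator* is $\hat\tau^{\rm pool}_k=\hat J_k(1)-\hat J_k(0)$. For $k=T$ it takes one forward pass per arm and uses neither $\gamma$ nor $\delta$.

Let $J_k(z)$ be the hypothetical truncated policy value of JPX. This is the average over $t$ of the mean of $Y_t$ when assignments are randomized before $a_t$ and equal $z$ from $a_t$ on. TPG approximates $J_k(1)-J_k(0)$ by a gradient, whereas the pooled estimator is unbiased for it.

**Theorem 2 (Bias and variance of the pooled estimator).** Let $n\ge2$ and

$$\kappa=\frac\gamma\theta+\frac{4S}{\theta^2n}.$$

On $\mathcal M$, we have $\mathbb E\hat\tau_k^{\rm pool}=J_k(1)-J_k(0)$. The absolute bias for $\tau$ is at most $4\gamma^k$, and is zero for $k=T$. For a universal constant $C$,

$$\operatorname{Var}(\hat\tau_k^{\rm pool})\le\frac{C}{\theta^3(1-\gamma)^2\,nT}\Big(\sum_{j=0}^k\kappa^{j/2}\Big)^2.$$

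The key step compares the variance added by reweighting with the variance removed by pooling. Let $\mathcal F_u$ be generated by the data before time $u$ and the states at time $u$.

**Lemma 1.** If $v$ is $\mathcal F_u$-measurable and $v\perp\mathbf 1$, then $\mathbb E[\|\Pi_{u+1}G_uv\|^2\mid\mathcal F_u]\le\kappa\|v\|^2$.

Informally, reweighting multiplies a squared weight by $1/\theta$ on average, and a trajectory can escape pooling with probability about $\gamma$. The next section shows that the ratio $\gamma/\theta$ constrains every estimator.

## 5 Lower bounds via isolated trajectories

Our hard environments have deterministic rewards $Y_t=r(X_t)$ and are built from blocks. A *block* has $k+1$ periods. It starts from $\rho$, makes $k$ transitions, and then resets to $\rho$ under both actions.

Let $\tau_{\rm blk}$ be the total treatment effect in a block. Let $\ell(\omega)$ be the probability of the block's data $\omega$, meaning the states and first $k$ assignments of all $n$ trajectories. Given finite sets $\mathcal G_1,\dots,\mathcal G_k$ of admissible kernel pairs, let $\mathsf E$ denote the average over independent uniform draws from them.

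**Lemma 2.** Fix $n$, $\lambda>0$, $B,\Gamma\ge1$ and $\beta\in(0,1)$. Suppose that for every $k\ge1$ there are such sets, on at most $S$ states, and a function $\psi$ on their product, with these properties:

1. $|\psi|\le B^k$, $\mathsf E\psi=0$ and $\mathsf E[\psi\tau_{\rm blk}]=\lambda$.
2. $\sum_\omega\mathsf E[\psi\ell(\omega)]^2/\mathsf E[\ell(\omega)]\le\Gamma\beta^k$, with $0/0=0$.
3. Changing one kernel pair within its set gives an equivalent data law, at $\chi^2$-divergence at most $\Gamma$.

Then there is a bias floor at scale $\lambda$, with constants depending only on $(B,\Gamma,\beta)$.

Thus it suffices to perturb a prior so that the GATE moves while the data law moves exponentially less. The next lemma obtains such a perturbation from a question about collisions of ordinary Markov chains.

**Lemma 3 (Isolation criterion).** Consider a Markov chain on at most $S/2$ *cells*. Suppose its kernels $K^1,K^2,\dots$ come from a finite set and have contraction coefficients less than $\gamma$. Run $n$ independent copies from a common cell. Let $\iota_k$ be the probability that the first copy is alone in its cell at all times $2,\dots,k+1$.

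If $\iota_k\ge c\zeta^k$ for all $k$, with $c>0$ and $\zeta>\theta$, then $n$ has a bias floor at scale 1 for every $\delta>0$.

**Proof sketch.** Attach a sign to each cell, and let treatment carry that sign along an isolated path. The data detect this only if the isolated trajectory is treated $k$ times in a row. Such dynamics need not be admissible. However, likelihoods are polynomials in the kernels, so signed combinations of admissible kernels reproduce them exactly. A small $\delta$ only increases the constants in Lemma 2, which is why it does not move the boundary.

## 6 Conclusion

One Bernoulli trajectory never permits both vanishing bias and variance $O(1/T)$ uniformly over the JPX class, even with observed states. For $S\ge6$, finitely many repetitions permit both exactly when $\gamma<\theta$.

These are worst-case statements about the Bernoulli design. Our floors need not match the size of the TPG bias, and $\eta$ is not explicit. We leave open the order of $n^*$ when $S$ is much smaller than $1/(\theta-\gamma)$, and the critical case with $2\le S\le5$.

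## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

**Upper bounds.** In (a), $n>4S/(\theta(\theta-\gamma))$ gives $\kappa<1$, so Theorem 2 with $k=T$ applies.

In (b), take $k=\lceil\log T/\log(1/\gamma)\rceil$. For $n\ge\log^2T$ we have $\kappa^k=O(1)$. The variance is then $O(k^2/(nT))=O(1/T)$, and the bias is at most $4/T$.

**Lower bound in (a).** First use the uniform kernel on $m=\lfloor S/2\rfloor$ cells. Then $\iota_k=\zeta^k$ with $\zeta\ge1-(n-1)/m$. Lemma 3 gives a floor whenever $n<1+m/2$. This covers $n=1$ and all $n<S/4$.

Next let $m=\lfloor S/12\rfloor\ge1$ and $n\ge\max\{m,2\}$. Put $p=m/(3n)$ and take $0<g<\gamma$. Use one idle cell and levels $l=0,\dots,m-1$, where level $l$ has $m_l=\lceil m(3/4)^l\rceil$ cells. There are at most $6m\le S/2$ cells. The chain starts idle and moves as follows:

- From any cell, it moves with probability $p$ to a uniform cell of level 0.
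- From level $l<m-1$, it moves with probability $g$ to a uniform cell of level $l+1$.
- With the remaining probability, it moves to the idle cell.

All rows share mass $1-g$, so the contraction coefficient is at most $g$.

An *excursion* of length $j\le m$ visits levels $0,\dots,j-1$ in succession and has probability $pg^{j-1}$. Another copy can meet a given excursion only by entering level 0 at the same time. Conditional on that copy's earlier history, a meeting has probability at most

$$\sum_l\frac{pg^l}{m_l}\le\frac pm\sum_l(2/3)^l\le\frac1n.$$

All other copies therefore miss the excursion with conditional probability at least $(1-1/n)^{n-1}\ge1/e$.

Summing over paths made of consecutive excursions gives $\theta^{-k}\iota_k\ge b_k$, where

$$b_0=1,\qquad b_k=\sum_{j=1}^{\min\{m,k\}}f_jb_{k-j},\qquad f_j=\frac p{e\theta}\Big(\frac g\theta\Big)^{j-1}.$$

If $\sum_{j\le m}f_j>1$, choose $x>1$ with $\sum_{j\le m}f_jx^{-j}=1$. Induction gives $b_k\ge cx^k$ for some $c>0$, so Lemma 3 applies. Taking $g$ close to $\gamma$, we obtain a floor whenever

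$$\max\{m,2\}\le n<N_0:=\frac m{3e\theta}\sum_{j=0}^{m-1}\Big(\frac\gamma\theta\Big)^j.$$

The last sum is at least $\frac12\min\{m,\theta/(\theta-\gamma)\}$, so $N_0\ge\frac m{6e}\min\{m,1/(\theta-\gamma)\}$. If $\min\{S,1/(\theta-\gamma)\}$ exceeds a large universal constant, the displayed range is nonempty and proves the claim. Otherwise the bound $S/4$ suffices.

**Lower bound in (b).** We may assume $n\ge2$. Put $p=1/n$ and take $0<g<\theta$. Use three cells, *idle*, *new* and *old*, starting from idle. Divide time into rounds of $d\ge2$ transitions.

- In the first transition of a round, every cell moves to new with probability $p$. The cells new and old move to old with probability $g$.
- In the other transitions, new and old stay put with probability $g$.
- All remaining probability goes to idle.

Each kernel has contraction coefficient at most $g$.

Consider paths that spend each round entirely in new or entirely in old, beginning with new. Such rounds have probabilities $pg^{d-1}$ and $g^d$, respectively.

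Drive a second copy by independent uniform variables. It can be in new during a round only if it enters at the first transition, an event of probability $p$. It can be in old only if the last $d-1$ variables of the previous round all prescribe staying, an event of probability $g^{d-1}$. These events involve disjoint variables. Therefore

$$\iota_{jd}\ge x(x+y)^{j-1},\qquad x=pg^{d-1}(1-p)^{n-1},\quad y=g^d(1-g^{d-1})^{n-1}.$$

Since $g\le1/2$,

$$x+y\ge g^d\Big(1+\frac2{en}-n2^{1-d}\Big).$$

Choose $d$ so that the bracket exceeds 1, and then $g$ so close to $\theta$ that $x+y>\theta^d$. As $\iota_k$ is nonincreasing, Lemma 3 applies.

**Part (c).** Choose $\epsilon\in(0,\delta]$ so small that $g:=(1-\epsilon)^2\gamma>\max\{\theta,\gamma^2\}$. Put $I=[(1-\epsilon)\gamma,\gamma]$.

*Step 1: a signed measure.* There is a finitely supported signed measure $\nu$ on $I$ with

$$\int s\,d\nu=1,\qquad N\Big|\int s^Nd\nu\Big|\le\sqrt\theta\,g^{N/2}\quad\text{for all }N\ge2.\tag{2}$$

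To see this, note that the sequences $(N(s/\sqrt g)^N)_{N\ge1}$, for $s\in I$, tend to zero. A summable sequence annihilating all of them defines a power series that converges for $|s|<\sqrt g$ and vanishes on $I$. That sequence must be zero. By Hahn–Banach, their span is dense among null sequences in the supremum norm. Approximating $(g^{-1/2},0,0,\dots)$ and rescaling gives (2).

*Step 2: the block.* Use states $\{0,1\}$ with $r(x)=x$ and $\rho(1)=\lambda$. State 0 is absorbing within a block. State 1 is retained with probability $h_z$ under action $z$. Define

$$\Lambda F=\frac1\epsilon\int\Big[F\big((1-\epsilon)s,\,s\big)-F\big((1-\epsilon)s,\,(1-\epsilon)s\big)\Big]\,d\nu(s)$$

for functions $F(h_0,h_1)$.

Let every $\mathcal G_t$ be the finite set of pairs appearing here. These are admissible and lie in $[g,\gamma]^2$. Write $\Lambda F=\mathsf E[\psi_1F]$ with $|\psi_1|\le B$, where $B\ge1$ does not depend on $n$. Let $\psi$ be the product of $\psi_1$ over the $k$ transitions.

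We have $\Lambda1=\Lambda h_0=0$ and $\Lambda h_1=1$. Property 1 of Lemma 2 follows, because

$$\tau_{\rm blk}=\lambda\sum_{t=1}^k\big(h_1^{(1)}\cdots h_1^{(t)}-h_0^{(1)}\cdots h_0^{(t)}\big).$$

*Step 3: the information.* Suppose $N$ trajectories are in state 1, and let $\ell_1$ be the likelihood of their next states given their assignments. Define $\mathsf K(N,N')$ by summing $(\Lambda\ell_1)^2/\mathsf E\ell_1$ over outcomes with $N'$ survivors and averaging over assignments.

The matrix $\mathsf K$ is lower triangular, with $\mathsf K(0,0)=0$. Its row sums are at most $B^2$, since $|\Lambda\ell_1|\le B\,\mathsf E\ell_1$. If all $N$ trajectories survive and $j$ of them are treated, then

$$|\Lambda\ell_1|=\frac{1-(1-\epsilon)^j}{\epsilon}(1-\epsilon)^{N-j}\Big|\int s^Nd\nu\Big|\le j\Big|\int s^Nd\nu\Big|,\qquad\mathsf E\ell_1\ge g^N.$$

By (2), $\mathsf K(1,1)\le\theta/g$ and $\mathsf K(N,N)\le\theta$ for $N\ge2$.

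Choose $A\ge\max\{2,1/g,1/(1-\gamma)\}$ so large that $\beta:=\theta/g+B^2/A<1$. Separating the diagonal term gives

$$\sum_{N'}\mathsf K(N,N')A^{N'}\le\beta A^N.$$

Set $\lambda=1/(An)$. The initial count $N\sim\operatorname{Bin}(n,\lambda)$ satisfies $\mathbb EA^N\le e$. The sum in Property 2 factors over transitions, and equals

$$\mathbb E\sum_{N'}\mathsf K^k(N,N')\le\beta^k\,\mathbb EA^N\le e\beta^k.$$

Changing one kernel pair gives a likelihood ratio of at most $A^N$, so its $\chi^2$-divergence is at most $e$. Lemma 2 applies with $\Gamma=e$, and (1) gives the risk bound. ∎

**Remark.** After $t$ transitions of a block, state 1 has probability at most $\lambda\gamma^t$ under any assignment sequence, and at least $\lambda g^t$ under the experiment. State 0 has probability at least $1/2$. The ratio of either constant policy's state distribution to the experimental one thus has second moment at most $\lambda(\gamma^2/g)^t+2\le3$.

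### A.2 Proof of Theorem 2

**Expectation.** Fix $z$ and $t$. For $u<a_t$ put $w_{u,t}=\tilde w_{u,t}=\mathbf 1/n$, and for $u\ge a_t$ put $\tilde w_{u,t}=G_uw_{u,t}$.

Let $f_{u,t}(x)$ be the mean of $Y_t$ starting from $X_u=x$ under the hypothetical truncated policy. Set $U^i_{u,t}=f_{u+1,t}(X^i_{u+1})$ for $u<t$, and $U^i_{t,t}=Y^i_t$. Define

$$D_{0,t}=\frac1n\sum_if_{1,t}(X_1^i)-\rho f_{1,t},\qquad D_{u,t}=\sum_i\tilde w^i_{u,t}U^i_{u,t}-\sum_iw^i_{u,t}f_{u,t}(X^i_u).$$

Pooling does not change a weighted sum of a function of the state. The sum therefore telescopes:

$$\sum_i\tilde w_{t,t}^iY_t^i=\rho f_{1,t}+\sum_{u=0}^tD_{u,t}.$$

For $u\ge a_t$, we have $\mathbb E[(1+\sigma^i_u)U^i_{u,t}\mid\mathcal F_u]=f_{u,t}(X^i_u)$. Conditional independence gives $\mathbb E[\sigma^j_uU^i_{u,t}\mid\mathcal F_u]=0$ for $j\ne i$. Hence $\mathbb E[D_{u,t}\mid\mathcal F_u]=0$. For $u<a_t$ the same follows from the definition of $f$, with $\mathcal F_0$ trivial.

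This proves $\mathbb E\hat J_k(z)=J_k(z)$. If $a_t=1$, then $\rho f_{1,t}$ is exactly the mean reward under the constant policy. Otherwise the two differ by at most the oscillation of $f_{a_t,t}$, which is at most $2\gamma^k$.

**Weights.** Let $v_u=w_{u,t}-\mathbf 1/n$. For $u\ge a_t$,

$$v_{u+1}=\Pi_{u+1}G_uv_u+\Pi_{u+1}(G_u\mathbf 1-\mathbf 1)/n.$$

The last term has norm at most $\|\sigma_u\|/(n-1)$, so its second moment is at most $4/(\theta n)$. Lemma 1 and Minkowski's inequality give

$$\mathbb E\|w_{u,t}\|^2=\frac1n+\mathbb E\|v_u\|^2\le\Omega:=\frac5{\theta n}\Big(\sum_{j=0}^k\kappa^{j/2}\Big)^2.$$

**Variance.** The variables $U^i_{u,t}$ lie in a deterministic interval of half-length $h=\gamma^{\max\{t-u-1,0\}}$. The weights sum to one, so centering this interval does not change the conditional variance of $D_{u,t}$.

Given $\mathcal F_u$, resampling the assignment and outcome of trajectory $i$ then changes $D_{u,t}$ by at most

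$$\frac h\theta\Big(4|w_{u,t}^i|+\frac{2\|w_{u,t}\|}{\sqrt{n-1}}\Big).$$

The Efron–Stein inequality gives $\mathbb ED_{u,t}^2\le Ch^2\Omega/\theta^2$. For $u<a_t$, including $u=0$, this bound follows directly from independence.

The sums $\sum_tD_{u,t}$ are martingale differences in $u$. By Minkowski's inequality, each has second moment at most $4C\Omega/(\theta^2(1-\gamma)^2)$. Summing over $u$, dividing by $T^2$ and combining the two arms proves the bound. ∎

## Appendix B. Proof of Propositions

### B.1 Proof of Proposition 1

Take $k=\lceil\log(2nT)/\log(1/(\theta\gamma))\rceil$, so that $\gamma^{2k}\asymp(nT)^{-\alpha}$. Since $\kappa\to\gamma/\theta>1$, Theorem 2 bounds the risk by

$$O\big(\gamma^{2k}+\kappa^k/(nT)\big)=(nT)^{-\alpha+o(1)}.$$

For the lower bound, use $b=\lfloor T/(k+1)\rfloor$ two-state blocks as in the proof of Theorem 1(c), with $\rho(1)=1$ and $(h_0,h_1)=(0,\gamma)$. Fill any remaining periods with resets. A second environment differs only in having $h_1=0$ at transition $k$ of each block.

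The two GATEs differ by $b\gamma^k/T$. The data can be coupled to agree unless some trajectory survives a whole block, which has probability at most $nb(\theta\gamma)^k\le1/2$. Le Cam's two-point bound gives $R_{n,T}\ge c\gamma^{2k}/k^2$. ∎

### B.2 Proof of Proposition 2

The kernels at time $T$ affect neither the data nor the GATE of a length-$T$ environment. Replace them by a reset to $\rho$ and repeat the sequence. This gives a seasonal environment with independent cycles and the same GATE, which transfers all lower bounds.

Conversely, discard the first $d$ periods of each cycle. Let $\rho'$ be the experimental state law at time $d+1$ of the first cycle. Given all earlier cycles, the first retained state of any cycle has law within $\gamma^d$ of $\rho'$ in total variation. The retained data are therefore within $n\gamma^d\le T^{-2}$ of $n$ independent trajectories of length $T-d$ started from $\rho'$.

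Under either constant policy, the mean reward at the $j$th retained period differs between the seasonal and shortened environments by at most $2\gamma^{j-1}$. Their GATEs thus differ by $O(d/T)$. Applying a nearly minimax estimator for the shortened environment, clipped to $[-2,2]$, proves the bound. ∎

## Appendix C. Proof of Lemmas

### C.1 Proof of Lemma 1

Condition on $\mathcal F_u$, drop time indices and assume $\|v\|=1$. Put

$$p_{iy}=P_z^u(X_u^i,y),\qquad s_y=\sum_ip_{iy},\qquad A_y=\{i:Z_u^i=z,\ X_{u+1}^i=y\}.$$

States with $s_y=0$ may be ignored. For a set $A$ of indices, define

$$W(A)=\min_c\sum_{i\in A}(v_i-c)^2=\frac1{|A|}\sum_{\{i,j\}\subseteq A}(v_i-v_j)^2,\qquad W(\varnothing)=0.$$

At least $|A_y|$ trajectories occupy $y$, and $(\sum_{i\in A}v_i)^2/|A|=\sum_{i\in A}v_i^2-W(A)$. Therefore

$$\xi^2:=\mathbb E\|\Pi((\mathbf 1+\sigma)\circ v)\|^2\le\theta_z^{-2}\Big(\theta_z-\sum_y\mathbb EW(A_y)\Big).\tag{3}$$

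Given $i,j\in A_y$, the mean of $|A_y|$ is at most $2+\theta_zs_y$. Jensen's inequality gives

$$\mathbb EW(A_y)\ge\frac{\theta_z^2}{2+\theta_zs_y}\sum_{i<j}p_{iy}p_{jy}(v_i-v_j)^2.\tag{4}$$

With $L_x=\{i:p_{iy}>x\}$, define

$$\mathcal E_y=\frac1n\sum_{i<j}\min\{p_{iy},p_{jy}\}(v_i-v_j)^2=\frac1n\int_0^1|L_x|\,W(L_x)\,dx.$$

We use three facts about $\mathcal E_y$. First, any two rows overlap by at least $1-\gamma$, and $\sum_{i<j}(v_i-v_j)^2=n$. Hence $\sum_y\mathcal E_y\ge1-\gamma$. Second, $W\le1$ gives $\mathcal E_y\le s_y/n$. Third, $|L_x|\le n$ gives

$$\mathcal E_y\le\int_0^1W(L_x)\,dx\le\min_c\sum_ip_{iy}(v_i-c)^2=\frac1{s_y}\sum_{i<j}p_{iy}p_{jy}(v_i-v_j)^2.$$

Combining these with (4),

$$\sum_y\mathbb EW(A_y)\ge\theta_z\sum_y\Big(1-\frac2{2+\theta_zs_y}\Big)\mathcal E_y\ge\theta_z\Big(1-\gamma-\frac{2S}{\theta_zn}\Big).$$

By (3), $\xi^2\le\gamma/\theta+2S/(\theta^2n)$, and also $\xi^2\le1/\theta$.

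Finally, let $\mathsf C$ be the orthogonal projection onto $\mathbf 1^\perp$. It commutes with $\Pi$, and

$$Gv=\mathsf C((\mathbf 1+\sigma)\circ v)+\frac{\mathsf C(\sigma\circ v)}{n-1}.$$

Consequently,

$$\mathbb E\|\Pi Gv\|^2\le\Big(\xi+\frac1{(n-1)\sqrt\theta}\Big)^2\le\xi^2+\frac6{\theta n}\le\kappa.\qquad∎$$

### C.2 Proof of Lemma 2

Suppose $\hat\tau$ has variance at most $v=\lambda^2V/T$ throughout $\mathcal M$. We may average out any auxiliary randomness.

Concatenate $b=\lfloor T/(k+1)\rfloor$ blocks and fill the remaining periods with resets. For $|a|\le B^{-k}/2$, draw the blocks' kernels independently with density $1+a\psi\in[1/2,3/2]$ relative to the uniform prior. Write $\mathbb E_a$ for the joint expectation over kernels and data. Property 1 gives

$$\frac d{da}\mathbb E_a\tau=\frac{\lambda b}T.\tag{5}$$

**Variance under the prior.** Let $m(P)$ be the mean of $\hat\tau$ for the kernel sequence $P$. Let $d_t(P)$ be the largest absolute change in $m$ from replacing the pair at time $t$ within its set, and let $L_t$ be the likelihood ratio of a maximizing replacement. Then $d_t=|\operatorname{Cov}_P(\hat\tau,L_t-1)|$.

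The variables $L_t-1$ are martingale differences with second moments at most $\Gamma$. Bessel's inequality gives $\sum_td_t(P)^2\le\Gamma v$.

Fix all blocks but one. The variance of $m$ under that block's perturbed prior is at most $3/2$ times its variance under the uniform prior. By Efron–Stein, the latter is at most the uniform mean of $\sum_td_t^2$ over the block. This is at most twice the perturbed mean.

Efron–Stein across blocks now gives $\operatorname{Var}_a(m)\le3\Gamma v$. Hence $\operatorname{Var}_a(\hat\tau)\le4\Gamma v$.

**Information inequality.** The data of the blocks are i.i.d. with law $\mathsf E\ell+a\mathsf E[\psi\ell]\ge\frac12\mathsf E\ell$. The remaining data are independent noise whose law does not depend on $a$. By Property 2, the Fisher information for $a$ is at most $2b\Gamma\beta^k$. Cauchy–Schwarz gives

$$\Big|\frac d{da}\mathbb E_a\hat\tau\Big|^2\le8\Gamma^2\lambda^2V\beta^k\,\frac bT.\tag{6}$$

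Take $k=k_0+\lceil2\log V/\log(1/\beta)\rceil$. For a large enough $k_0=k_0(\Gamma,\beta)$, we have $64\Gamma^2(k+1)V\beta^k\le1$. For large $T$ and all $V\le T$, we also have $k+1\le T$, so $b/T\ge1/(2(k+1))$.

The derivative in (6) is then at most half of (5) in absolute value. Comparing the prior means of the bias at $a=\pm B^{-k}/2$, some environment has absolute bias at least

$$\frac{\lambda bB^{-k}}{4T}\ge\frac\lambda8(2B)^{-k}\ge c\lambda V^{-q},\qquad q=\frac{2\log(2B)}{\log(1/\beta)}.\qquad∎$$

### C.3 Proof of Lemma 3

**Reference chain.** Use states $(c,\xi)$, where $c$ is a cell and $\xi=\pm1$. The reward is $\xi$, and the initial state is $(c_1,+1)$, where $c_1$ is the common starting cell. Put

$$P^{\circ,t}((c,\xi),(c',\xi'))=\tfrac12K^t(c,c').$$

Let $\ell^\circ$ be the data law when both actions use these kernels. Choose $0<\epsilon<\delta$ so small that every contraction coefficient is at most $\gamma-\epsilon$, and

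$$\beta:=\frac{\theta}{\zeta(1-\epsilon)^n}<1.$$

**Polynomial extrapolation.** Consider pairs $P_z=(1-\epsilon)P^{\circ,t}+\epsilon M_z$, where $M_0,M_1$ are stochastic matrices with positive entries. These pairs are admissible. They form an open subset of the affine space of matrix pairs with unit row sums.

We can therefore choose a finite subset $\mathcal G_t$, depending only on $K^t$, whose point evaluations form a basis for the dual of the polynomials of degree at most $n$ on that space.

Let $Q$ be stochastic, and let $H$ have zero row sums and entries in $[-1,1]$. There is a function $\psi_{Q,H}$ on $\mathcal G_t$ such that, for all these polynomials $F$,

$$\mathsf E[\psi_{Q,H}F(P_0,P_1)]=\frac d{ds}F(Q,Q+sH)\Big|_{s=0}.\tag{7}$$

By continuity and compactness, $|\psi_{Q,H}|\le B_0$ uniformly in $Q,H,t$. Both $\ell(\omega)$ and $\tau_{\rm blk}$ have degree at most $n$ in each kernel pair, so (7) applies to them one transition at a time.

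**The perturbation.** For a cell path $\mathbf c=(c_1,\dots,c_{k+1})$, let $\pi(\mathbf c)$ be its probability. Let $\phi(\mathbf c)$ be the probability that an independent copy avoids it at times $2,\dots,k+1$. Then $\iota_k=\sum_{\mathbf c}\pi(\mathbf c)\phi(\mathbf c)^{n-1}$, with $0^0=1$. Keep only the positive terms.

For $n\ge2$, the reference chain conditioned to avoid $\mathbf c$ is again Markov. Let $Q^t$ be its kernels. Complete unreachable rows so that no row of $Q^t$ puts mass on cell $c_{t+1}$. For $n=1$, take any stochastic $Q^t$. Define

$$H^t((c,\xi),(c',\xi'))=\tfrac12\xi\xi'\,1\{c=c_t,\ c'=c_{t+1}\},$$

$$\psi=\frac1{\iota_k}\sum_{\mathbf c}\pi(\mathbf c)\phi(\mathbf c)^{n-1}\prod_{t=1}^k\psi_{Q^t,H^t}.$$

**Property 1.** We have $|\psi|\le B_0^k/\iota_k\le B^k$ for a constant $B$, and $\mathsf E\psi=0$. The only term of $\tau_{\rm blk}$ that depends on the last treatment kernel is $\rho P_1^1\cdots P_1^kr$. Its mixed derivative is $\rho H^1\cdots H^kr=1$. Hence $\mathsf E[\psi\tau_{\rm blk}]=1$.

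**Property 2.** For a fixed path $\mathbf c$, the mixed derivative of $\ell(\omega)$ is the probability of the assignments multiplied by

$$\prod_{t=1}^k\ \sum_{j=1}^nZ^j_t\,H^t(X^j_t,X^j_{t+1})\prod_{i\ne j}Q^t(X^i_t,X^i_{t+1}).$$

In a nonzero term of the expansion, only the trajectory selected at transition $t$ occupies $c_{t+1}$. The same index $j$ must therefore be selected throughout.

That trajectory follows $\mathbf c$. Its signs telescope, so it contributes $2^{-k}\xi^j_{k+1}\prod_tZ^j_t$, compared with a reference probability of $2^{-k}\pi(\mathbf c)$. Each other trajectory avoids $\mathbf c$ and contributes its reference probability divided by $\phi(\mathbf c)$. Summing over paths,

$$\mathsf E[\psi\ell(\omega)]=\frac{\ell^\circ(\omega)}{\iota_k}\sum_{j=1}^n\xi^j_{k+1}\,1\{j\text{ is alone at times }2,\dots,k+1\}\prod_{t=1}^kZ^j_t.$$

Under $\ell^\circ$, the cells, assignments and final signs are independent, and the signs are i.i.d. uniform. Cross terms thus vanish on squaring. Since $\mathsf E\ell\ge(1-\epsilon)^{nk}\ell^\circ$,

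$$\sum_\omega\frac{\mathsf E[\psi\ell(\omega)]^2}{\mathsf E\ell(\omega)}\le(1-\epsilon)^{-nk}\,\frac{n\theta^k}{\iota_k}\le\frac nc\,\beta^k.$$

**Property 3.** The sets $\mathcal G_t$ contain finitely many distinct kernels, all with positive entries. The one-transition likelihood ratios are therefore bounded uniformly in $k$. Lemma 2 applies with $\lambda=1$. ∎
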